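# Sparse Learning in Deep Linear Classification: No Initialization Scale or Training Accuracy Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many examples gradient flow on a diagonal linear network of depth $D\ge3$ needs in the worst case to learn a sparse halfspace with a margin in dimension $d$. At depth two, polylogarithmically many examples suffice. At depth $D\geq3$, for sample sizes up to about $d^{(D-2)/(2D-3)}$, we construct a distribution with a 2-sparse target on which the flow has constant test error at *every* initialization scale and *every* training accuracy. This exponent is tight. Training to convergence from a moderate or large initialization raises it to $(D-2)/(D-1)$. A very small initialization raises it to $1$, as in the kernel regime. The sparsity-inducing max-margin predictors commonly used to describe these networks all generalize well on the same data.

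## 1 Introduction

A main reason to care about the rich regime of neural network training is statistical. Rotation-invariant methods can need a number of examples linear in the dimension to learn a sparse halfspace [Kivinen et al., 1997; Ng, 2004; Warmuth et al., 2020]. For methods with an $\ell_1$ bias, the dependence is logarithmic [Littlestone, 1988; Schapire et al., 1998]. Diagonal linear networks are the standard model in which gradient flow moves from the first kind of bias to the second [Woodworth et al., 2020].

For classification, Moroshko et al. [2020] showed that this transition is governed by

$$s=\frac{\log(1/\epsilon)}{\alpha^D},$$

where $\alpha$ is the initialization scale, $\epsilon$ the training loss and $D$ the depth. They take $\alpha\to\infty$ and assume that the support vectors are stable. The predictor then maximizes the margin with respect to a penalty $Q^D_{1/s}$, which moves from $\ell_2$ to $\ell_1$ as $s$ grows, and does so faster in deeper networks. Their simulations show that stability can fail. Deep trajectories then bend toward global or local solutions of the $\ell_{2/D}$ max-margin problem.

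Both $\ell_1$ and $\ell_{2/D}$ favor sparsity. One could therefore hope that, even without stability, some choice of $\alpha$ and $\epsilon$ learns sparse halfspaces from few examples. We show that this fails at every depth $D\ge3$, and we find exactly how much can be guaranteed.

- **No tuning is enough.** With fewer than about $d^{(D-2)/(2D-3)}$ examples, one distribution defeats all initialization scales and stopping times simultaneously (Theorem 3). This is an exponential separation from depth two, and from explicit $\ell_1$, $\ell_{2/D}$ or $Q^D_\mu$ regularization.
- **The exponent is tight.** A matching upper bound holds at finite $\alpha$ and $\epsilon$, with no condition on the support vectors (Theorem 4).
- **The bounds match across the phase diagram** (Theorem 5 and Table 1). The sample complexity first falls with $s$, as the $Q^D_\mu$ description predicts, and then rises.

| Range | $Q^D_{1/s}$ max-margin (upper bound) | Gradient flow (tight) | Gradient flow, $D=3$ |
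|---|---|---|---|
| $s\le1$ | $d$ | $d$ | $d$ |
| $1\le s\le s_\star$ | $d/s$ | $d/s$ | $d/s$ |
| $s=s_\star$ | $d/s_\star$ | $d^{(D-2)/(2D-3)}$ | $d^{1/3}$ |
| $s_\star\le s\le d$ | $d/s$ | $s^{(D-2)/(D-1)}$ | $s^{1/2}$ |
| $s\ge d$ and $\alpha^D\ge1/d$ | $1$ | $d^{(D-2)/(D-1)}$ | $d^{1/2}$ |
| $\alpha^D\le d^{-(D-1)/(D-2)}$ | $1$ | $d$ | $d$ |

*Table 1: Worst-case sample complexity up to polylogarithmic factors, for fixed $D\ge3$, $\epsilon\le10^{-4}$ and an inverse-polylogarithmic margin. Here $s_\star=d^{(D-1)/(2D-3)}$.*

**Notation.** Scalar functions act entrywise on vectors, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. For a sample size $N$ we put $\ell=\lceil\log N\rceil$. The constants $C$ and $N_0$ are universal, and $C_D$ depends only on $D$.

## 2 Sample complexity in the kernel and rich regimes

A distribution $P$ on $[-1,1]^d\times\{\pm1\}$ *has margin $\gamma>0$* if some target $w^*$ with $\|w^*\|_1=1$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. The test error of a linear predictor is $\mathrm{err}(w)=P(y\langle w,x\rangle\le0)$. Training data $(x_n,y_n)_{n\le N}$ are drawn independently from $P$.

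The theorems below are explicit in $\gamma$. To summarize them, we use the following convention. The *sample complexity* of a method is the least $N\ge N_0$ at which it has error below $1/32$ with probability at least $1/2$, for every distribution with margin $\frac12\lceil\log d\rceil^{-7}$.

**Kernel regime.** With a large initialization and moderate accuracy, a homogeneous network behaves like its linearization [Chizat et al., 2019], which maximizes a Euclidean margin [Soudry et al., 2018]. For diagonal networks this gives the $\ell_2$ max-margin predictor, which is rotation invariant.

**Rich regime.** As $\epsilon\to0$, limit directions are KKT points of the max-margin problem in parameter space [Lyu and Li, 2020]. For diagonal networks, that problem corresponds to minimizing $\|w\|_{2/D}$ [Gunasekar et al., 2018]. It is nonconvex for $D\ge3$, and Vardi et al. [2022] showed that the limit need not even be a local optimum. Their result concerns the endpoint and does not bound its test error. The convex characterization of mirror flow limits by Pesme et al. [2024] requires a potential with unbounded gradient, which excludes $D\ge3$.

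In regression the picture is favorable. Every depth has an $\ell_1$-type bias at small initialization [Woodworth et al., 2020; Zhao et al., 2026], and depth improves the rate of approach [Wind et al., 2023; Matt and Stöger, 2025]. Depth also promotes incremental learning [Gissin et al., 2020]. We know of no earlier polynomial lower bound for learning sparse halfspaces with these networks that holds for all initialization scales and stopping times.

## 3 Diagonal linear networks and their max-margin descriptions

We use the model of Moroshko et al. [2020]. The parameters $u=(u_+,u_-)\in\mathbb R^{2d}$ define the predictor $w=u_+^D-u_-^D$. They are trained by

$$\dot u=-\nabla\mathcal L(u),\qquad u(0)=\alpha\mathbf 1,\qquad \mathcal L(u)=\frac1N\sum_{n=1}^N\exp(-y_n\langle w,x_n\rangle).$$

On separable data the loss decreases strictly from $1$ to $0$. Let $w_{\alpha,\epsilon}$ be the predictor when the loss equals $\epsilon\in(0,1)$. For $D\ge3$, the penalty of Woodworth et al. [2020] is

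$$Q^D_\mu(w)=\sum_{i=1}^d\int_0^{w_i/\mu}h^{-1}(x)\,dx,\qquad h(x)=(1-x)^{-q}-(1+x)^{-q},\qquad q=\frac D{D-2}.\tag{1}$$

A *max-margin predictor* for a penalty is a global minimizer of that penalty subject to $y_n\langle w,x_n\rangle\ge1$ for all $n$.

**Theorem 1** (Theorems 6 and 7 of Moroshko et al. [2020]). *Let $\alpha\to\infty$ and $\epsilon=\epsilon(\alpha)\to0$. Suppose that $w_{\alpha,\epsilon}$, scaled to have training margin one, converges to $\hat w$, and that their stability condition (Condition 5) holds. If $s\to1/\mu\in(0,\infty)$, then $\hat w$ is the $Q^D_\mu$ max-margin predictor. If $s\to\infty$, it is an $\ell_1$ max-margin predictor.*

The stability condition concerns the examples that are not support vectors of $\hat w$. It requires their margins to exceed the smallest margin by a fixed factor, from some $s=o(1)$ until training stops.

The following benchmark uses standard arguments and is proved in Appendix E.2.

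**Proposition 2.** *Let $P$ have margin $\gamma$, and let $N\ge2$ and $D\ge3$. With probability at least $1-1/N$:*

1. *For every $\mu>0$, the $Q^D_\mu$ max-margin predictor has error at most $C\gamma^{-1}\log(dN)\sqrt{(1+\mu d)/N}$.*
2. *Every $\ell_1$ or $\ell_{2/D}$ max-margin predictor has error at most $C\gamma^{-1}\log(dN)/\sqrt N$.*
3. *For every $\alpha$, the depth-two flow stopped at $\epsilon=\exp(-d\alpha^2)$ has error at most $\sqrt\epsilon+C\gamma^{-1}\log(2d/\gamma)\log(dN)/\sqrt N$.*

For example, depth two with $\alpha^2=10/d$ and $\epsilon=e^{-10}$ has polylogarithmic sample complexity. Does any choice of $\alpha$ and $\epsilon$ achieve this in a deeper network?

## 4 Theoretical Analysis: What Holds Without Stability

**No initialization scale or accuracy is enough.** Our main result is that no such choice exists.

**Theorem 3.** *Let $D\ge3$, $N\ge N_0$ and*

$$d\ \ge\ \ell^{23}\,N^{\frac{2D-3}{D-2}}.$$

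*There is a finitely supported distribution with a 2-sparse target and margin $\frac12\ell^{-7}$ such that, with probability at least $0.99$ over $N$ examples,*

$$\mathrm{err}(w_{\alpha,\epsilon})\ge\frac1{32}\qquad\text{for all }\alpha>0\text{ and all }\epsilon\in(0,1).$$

*On the same event, this holds at every depth $D'\ge D$.*

The proof is in Appendix D.4. The bound applies even if $\alpha$, $\epsilon$ and $D'$ are chosen with access to the test distribution. Since the support is finite, the set $\{w:\mathrm{err}(w)\ge1/32\}$ is a closed cone. So the bound also covers every limit direction, whatever the order or coupling of the limits in $\alpha$ and $\epsilon$.

When $d$ is polynomial in $N$, Proposition 2 gives error $\tilde O(N^{-1/2})$ on the same sample for the $\ell_1$, $\ell_{2/D}$ and $Q^D_{1/d}$ max-margin predictors. Without stability, the flow may therefore never generalize as well as the predictors in Theorem 1.

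**The guarantee that remains.** Recall that $s=\log(1/\epsilon)/\alpha^D$, and define

$$\kappa=\frac{D-2}{D-1},\qquad \Phi(\alpha,\epsilon)=\min\Big\{d,\ \frac ds+\min\big(s,\ d+\alpha^{-D}\big)^{\kappa}\Big\}.$$

**Theorem 4.** *Let $D\ge3$ and $N\ge2$, and let $P$ have margin $\gamma$. With probability at least $1-1/N$, for all $\alpha>0$ and $\epsilon\in(0,1)$,*

$$\mathrm{err}(w_{\alpha,\epsilon})\le\sqrt\epsilon+C_D\,\gamma^{-D/2}\log^2(dN)\sqrt{\frac{\Phi(\alpha,\epsilon)}N}.$$

The proof is in Appendix E.1. At $s=s_\star$ we have $\Phi\le2d^{(D-2)/(2D-3)}$, so the exponent in Theorem 3 cannot be improved.

**The whole phase diagram.** The function $\Phi$ is also the right answer away from its minimum.

**Theorem 5.** *Let $D\ge3$, $\alpha>0$, $0<\epsilon\le1/16$ and $N\ge N_0$, and suppose that $\ell^{25}N\le\Phi(\alpha,\epsilon)$. There is a distribution with a 1-sparse target and margin $\ell^{-7}$ such that $\mathrm{err}(w_{\alpha,\epsilon})\ge1/32$ with probability at least $0.99$.*

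The proof is in Appendix D.5. Together, Theorems 4 and 5 show that the sample complexity is $\tilde\Theta(\Phi(\alpha,\epsilon))$ for all $\alpha>0$ and $\epsilon\le10^{-4}$. This gives Table 1.

**Role of depth.** With the best tuning, the exponent of $d$ is $0$ at depth two, $1/3$ at depth three and $2/5$ at depth four. It tends to $1/2$ as the depth grows. With $\alpha\ge1$ and training to convergence, it is $1/2$ at depth three and $2/3$ at depth four, and it tends to the kernel value $1$. Thus the faster approach to $\ell_1$ that depth provides under stability comes with a polynomial cost in the worst case.

## 5 The Construction and Discussion

This section is informal and ignores logarithmic factors. We absorb the labels into the inputs.

**A finite budget.** The predictor has the form $\alpha^Dh(z)$ with $z=\sum_n\nu_nx_n$, where $\nu_n\ge0$ is the accumulated weight of example $n$. For $D\ge3$, the function $h$ has poles at $\pm1$. A *signal* feature of size about $\beta$ on every example has $z_i\approx\beta\sum_n\nu_n$. If the total weight stays well below $1/\beta$ for all time, the coefficient of that feature never exceeds $O(\alpha^D)$. So we want the flow to fit the sample with useless features while spending little weight.

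Memorizing $N$ random sign vectors in $M\approx N$ coordinates would ordinarily cost total weight about $\sqrt N$. It costs only about $1$ if those coordinates have already been brought within $N^{-1/2}$ of the pole.

**A ladder of support vectors.** We bring them there with $O(\log N)$ deterministic examples, which we call rungs. Rung $k$ has the value $2^{-k}$ on all $M$ coordinates. It also has a value on $F$ signal coordinates, which increases slightly with $k$.

Rung $0$ has the smallest margin at first. As the $M$ coordinates grow, each rung passes this role to the next, so the support vectors keep changing. When rung $k$ takes over, the distance to the pole is about $(2^{-k}M/F)^{1/q}$. The rung can collect weight at most $2^k$ times this distance. That weight is $O(1)$, all the way down to $2^{-k}\approx N^{-1/2}$, provided that $F\gtrsim N^{(D-1)/(D-2)}$. The flow then overfits whenever $s\gg F$. At depth two $h$ has no pole, and this mechanism is unavailable.

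**Defeating early stopping.** On separate coordinates we add the familiar example of one signal feature among $J$ noise features. It is memorized in the kernel regime as long as $s\lesssim J/N$. Taking $J\approx NF$ makes the two failure ranges overlap, and gives $d\approx N^{(2D-3)/(D-2)}$.

**Keeping the coordinates together.** While the rungs act, the random examples must not push any one coordinate to the pole ahead of the others. This requires an entrywise estimate of order $N^{-1/2}$, uniformly in $\alpha$. We obtain it from a norm that is submultiplicative under entrywise products, and in which a random sign matrix has nearly its spectral norm (Lemma 6). The norm is built from the tree polynomials used to analyze message passing algorithms [Bayati et al., 2015; Jones and Pesenti, 2024]. Han [2024] obtains entrywise bounds for first-order methods by a different route.

**Scope.** Lyu et al. [2024] gave a depth-two example in which the late $\ell_1$ bias generalizes worse than the early $\ell_2$ bias. In our example the $\ell_1$ bias suits the data, and the flow fails to implement it.

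Our bounds are worst-case and asymptotic. The hard distribution depends on $N$, and the proof needs a very large $N_0$. We have not optimized the powers of $\ell$. We do not prove the lower bounds for a constant margin, for random initialization, or for positive step sizes.

# Appendix

## A Outline

Appendix B rewrites the flow in dual coordinates. Appendix C proves three probabilistic lemmas. Appendix D proves the lower bounds, with Lemma 9 as the central step. Appendix E proves the upper bounds.

## B Preliminaries and Notation for Proofs

We write $x$ for $yx$. A distribution of such vectors is realized by drawing an independent uniform label and multiplying the vector by it. Put $A=\alpha^D$ and $v=w/A$.

**Dual coordinates.** We recall the representation used by Woodworth et al. [2020] and Moroshko et al. [2020]. The flow exists for all time, because $\int\|\dot u\|_2^2\le\mathcal L(0)=1$. It reads

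$$\dot u_\pm=\pm Du_\pm^{D-1}\circ\frac1N\sum_ne^{-\langle w,x_n\rangle}x_n.$$

For $D\ge3$, substitute $u_\pm=\alpha(\mathbf 1\mp z)^{-1/(D-2)}$ and multiply time by $D(D-2)\alpha^{D-2}$. This gives

$$v=h(z),\qquad \dot z=\frac1N\sum_ne^{-A\langle v,x_n\rangle}x_n,\qquad z(0)=0.\tag{2}$$

We use this rescaled time throughout. Since $u$ stays finite,

$$\|z(t)\|_\infty<1\quad\text{for all }t\qquad(D\ge3).\tag{3}$$

For $D=2$, the substitution $u_\pm=\alpha e^{\pm z/2}$, with time multiplied by $4$, gives (2) with $h=2\sinh$.

At every depth $h'\ge2$, so

$$\dot{\mathcal L}=-A\sum_ih'(z_i)\dot z_i^2\le-2A\|\dot z\|_2^2.\tag{4}$$

On data with margin $\gamma$ we have $\|\dot z\|_2\ge\langle\dot z,w^*\rangle\ge\gamma\mathcal L$. Hence the loss decreases strictly to zero. The *total weight* is $\Lambda(t)=\int_0^t\mathcal L$.

**Useful inequalities.** For $D\ge3$ we have $1<q\le3$. The function $h$ is odd and has nonnegative Taylor coefficients, so $h(x)/x$ increases on $(0,1)$. Also $h(1/2)\le8$. Therefore

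$$2|x|\le|h(x)|\le(1-|x|)^{-q}\quad(|x|<1),\qquad |h(x)|\le16|x|\quad(|x|\le\tfrac12).\tag{5}$$

## C Auxiliary lemmas

### C.1 A norm adapted to a random sign matrix

**Lemma 6.** *Let $\Xi\in\{\pm1\}^{M\times N'}$ have independent uniform entries. Put $\bar M=M+N'$ and $k_0=\lceil\log_2\bar M\rceil$. With probability $1-o(1)$ as $\bar M\to\infty$, there are norms on $\mathbb R^M$ and $\mathbb R^{N'}$, both written $\|\cdot\|_*$, such that*

$$\|\mathbf 1\|_*=1,\qquad\|f\|_\infty\le\|f\|_*,\qquad\|f\circ f'\|_*\le\|f\|_*\|f'\|_*,$$

*and both $\Xi$ and $\Xi^\top$ have operator norm at most $128k_0\sqrt{\bar M}$ with respect to them.*

*Proof.* View rows and columns as the two sides of a complete bipartite graph, with edge weights given by $\Xi$. Let $T$ be a rooted tree with $|T|$ edges, and let $i$ be a vertex of the graph. Define $f_T(i)$ as the sum, over all homomorphisms from $T$ to the graph that send the root to $i$, of the product of the weights of the images of the edges of $T$.

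On either side, $f_T$ is a vector. The one-vertex tree gives $\mathbf 1$. Gluing two trees at their roots multiplies their vectors entrywise. Attaching a new root above the old one applies $\Xi$ or $\Xi^\top$.

*Moments.* Let $1\le|T|\le2k_0$ and $r=2\lceil2k_0/|T|\rceil$. Then $m=r|T|$ is even and lies in $[4k_0,8k_0]$. The power $f_T(i)^r$ is the polynomial of a tree with $m$ edges. Its expectation is the number of homomorphisms that use each graph edge an even number of times.

The image of such a homomorphism is connected and has at most $m/2$ edges. It therefore has at most $m/2$ vertices other than $i$. Choosing a list of these vertices and then the map gives

$$\mathbb E f_T(i)^r\le\bar M^{m/2}(m/2+1)^m\le\big(m\sqrt{\bar M}\big)^m.$$

Put $B_0=64k_0\sqrt{\bar M}$. By Markov's inequality, $|f_T(i)|>B_0^{|T|}$ has probability at most $8^{-4k_0}$. There are at most $4^j$ rooted trees with $j$ edges, and at most $2^{k_0}$ choices of $i$. So, except with probability $2^{1-7k_0}$,

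$$\|f_T\|_\infty\le B_0^{|T|}\qquad\text{whenever }|T|\le2k_0.\tag{6}$$

Moreover, the spectral norm of $\Xi$ is at most $C\sqrt{\bar M}$ with probability at least $1-2e^{-\bar M}$ [Vershynin, 2018, Theorem 4.4.5]. For large $\bar M$ this is at most $2B_0$. Assume both events.

*The norm.* Let $\tilde f_T=f_T/(2B_0)^{|T|}$. On each side, let $\mathcal K$ be the convex hull of the Euclidean unit ball and the vectors $\pm\tilde f_T$ with $|T|\le k_0$. Let $\|\cdot\|_*$ be the norm with unit ball $\mathcal K$.

The set $\mathcal K$ contains $\mathbf 1$, and by (6) it lies in the unit cube. This proves the first two properties.

If $k_0<|T|\le2k_0$, then (6) gives $\|\tilde f_T\|_2\le2^{-k_0}\sqrt{\bar M}\le1$. Hence $\tilde f_T\in\mathcal K$ for all $|T|\le2k_0$, and the product of two tree generators lies in $\mathcal K$. The product of a vector in the Euclidean ball with a vector in the cube stays in the ball. By bilinearity, $\mathcal K\circ\mathcal K\subseteq\mathcal K$.

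Finally, $\Xi/(2B_0)$ and $\Xi^\top/(2B_0)$ map the Euclidean ball into the Euclidean ball. They map each tree generator to some $\pm\tilde f_T$ with $|T|\le k_0+1\le2k_0$. So they map $\mathcal K$ on one side into $\mathcal K$ on the other. ∎

Expanding in power series gives two consequences:

$$\|\exp(f)\|_*\le\exp\|f\|_*,\qquad\text{and}\qquad\|h(f)\|_*\le h(\|f\|_*)\ \text{ if }\|f\|_*<1.\tag{7}$$

### C.2 Lower and upper bounds on the test error

**Lemma 7.** *If $\xi$ is a uniform sign vector and $f$ is fixed, then $\Pr(\langle\xi,f\rangle\le-\frac12\|f\|_2)\ge3/32$.*

*Proof.* The case $f=0$ is trivial. Otherwise, $Z=\langle\xi,f\rangle$ is symmetric, with $\mathbb EZ^2=\|f\|_2^2$ and $\mathbb EZ^4\le3\|f\|_2^4$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge\frac14\mathbb EZ^2)\ge3/16$. ∎

The next lemma follows from the sampling argument of Schapire et al. [1998].

**Lemma 8.** *Let $N\ge2$. With probability at least $1-1/N$, every $w=a+b$ satisfies*

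$$\mathrm{err}(w)\le\frac{\#\{n:\langle w,x_n\rangle\le\frac12\}}N+C\log(dN)\sqrt{\frac{1+\|a\|_1^2+\|b\|_0}N}.$$

*Proof.* Vapnik and Chervonenkis [1971] proved the following. If a class of sets cuts at most $\Pi$ subsets from any $2N$ points, then its empirical and true probabilities differ uniformly by at most $\delta$, except with probability $4\Pi e^{-N\delta^2/8}$.

For the sets $\{x:\langle w',x\rangle\le1/4\}$ with $\|w'\|_0\le j$, Sauer's lemma gives $\Pi\le d^j(2N+1)^{j+1}$. So, with probability at least $1-1/N$, the difference is at most $\delta_j=C\sqrt{j\log(dN)/N}$ for all $1\le j\le d$, and hence for all $j\ge1$.

If $a=0$, put $a'=0$. Otherwise let $a'$ be the average of $r=\lceil32(1+\|a\|_1^2)\log N\rceil$ independent vectors, each equal to $\|a\|_1\operatorname{sign}(a_i)e_i$ with probability $|a_i|/\|a\|_1$. For each $x\in[-1,1]^d$, Hoeffding's inequality gives $|\langle a'-a,x\rangle|\le1/4$ except with probability $2/N$.

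Let $P_N$ be the empirical distribution. Then

$$\mathrm{err}(w)\le\mathbb E_{a'}P\big(\langle a'+b,x\rangle\le\tfrac14\big)+\tfrac2N\le P_N\big(\langle w,x\rangle\le\tfrac12\big)+\delta_{r+\|b\|_0}+\tfrac4N.\qquad∎$$

## D Proofs of the Lower Bounds

In this section $D\ge3$ and $N\ge N_0$. Inequalities between expressions in $N$ and $\ell$ hold once $N_0$ is large enough, independently of $D$, $\alpha$ and $d$.

### D.1 The distributions

Set

$$M=N\ell^3,\qquad\beta=\ell^{-7},\qquad B=\ell^3\sqrt N,\qquad\lambda=3\sqrt{N\ell},\qquad S_D=\big\lceil\ell^{19}N^{\frac{D-1}{D-2}}\big\rceil.$$

Let $a_k=2^{-k}$, and let $K$ be the integer with

$$66\,\ell^5/\sqrt N\le a_K<132\,\ell^5/\sqrt N.\tag{8}$$

Then $2\le K+1\le\ell$.

**The ladder distribution** $P_{\rm lad}(F)$, for $F\ge1$, lives on $\mathbb R^M\times\mathbb R^F$.

- For each $k=0,\dots,K$, with probability $\frac1{2(K+1)}$ it outputs *rung $k$*, the vector $\big(a_k\mathbf 1,\ \beta(1+\frac k{K+1})\mathbf 1\big)$.
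- With probability $\frac12$ it outputs a *sign example* $(\xi,\ 2\beta\mathbf 1)$, where $\xi$ is uniform in $\{\pm1\}^M$.

Each of the last $F$ coordinates is a target with margin $\beta$.

**The kernel distribution** $P_{\rm ker}(J)$, for $J\ge36N\ell$, outputs $(\beta,\zeta)$ with $\zeta$ uniform in $\{\pm1\}^J$. Its first coordinate is a target with margin $\beta$.

We use each distribution alone, and also the mixture $\frac23P_{\rm lad}+\frac13P_{\rm ker}$ on disjoint coordinates. All unused coordinates are zero.

Let $\mathcal L_{\rm lad}$ and $\mathcal L_{\rm ker}$ be the contributions of the two parts of the sample to the loss, both normalized by $1/N$. Let $\Lambda_{\rm lad}$ and $\Lambda_{\rm ker}$ be their integrals. The two parts evolve independently, so (2) and (4) hold for each separately.

**Good samples.** Let $\pi_k$ be the fraction of the $N$ examples equal to rung $k$. Let $\Xi\in\{\pm1\}^{M\times N'}$ have as its columns the vectors $\xi_n$ of the sign examples, and put $g=\Xi\mathbf 1$. We call the sample *good* if its ladder part, when the distribution has one, satisfies (G1)–(G3), and its kernel part satisfies (G4).

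- **(G1)** $\pi_k\ge\frac1{4(K+1)}$ for all $k$, and $N'\ge N/4$.
- **(G2)** $\|g\|_\infty\le\lambda$, and $c=2\lambda\mathbf 1+g$ satisfies $\langle\xi_n,c\rangle\ge M/2$ for every column $\xi_n$.
- **(G3)** The norms of Lemma 6 exist, and $\Xi$ and $\Xi^\top$ have operator norm at most $B$ in them.
- **(G4)** $\|\sum_n\nu_n\zeta_n\|_2^2\ge\frac J{6N}(\sum_n\nu_n)^2$ for all $\nu\ge0$.

A sample is good with probability at least $0.99$. Property (G1) follows from Hoeffding's inequality. Now condition on the types of the examples. Property (G3) follows from Lemma 6, since $128k_0\sqrt{\bar M}=O(\ell^{5/2}\sqrt N)$.

A sum of at most $m$ independent signs exceeds $3\sqrt{m\ell}$ in absolute value with probability at most $2N^{-4}$. A union bound over at most $M+3N$ sums gives $\|g\|_\infty\le\lambda$ and, for all $n$,

$$|\langle\xi_n,\mathbf 1\rangle|\le3\sqrt{M\ell},\qquad|\langle\xi_n,g\rangle-M|\le3\sqrt{MN\ell},\qquad|\langle\zeta_n,\bar\zeta\rangle-J|\le3\sqrt{JN\ell}\le\frac J2,$$

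where $\bar\zeta=\sum_n\zeta_n$. The first two bounds give $\langle\xi_n,c\rangle\ge M-21M/\sqrt\ell\ge M/2$, which proves (G2). The third gives $\|\bar\zeta\|_2^2\le\frac32NJ$ and $\langle\sum_n\nu_n\zeta_n,\bar\zeta\rangle\ge\frac J2\sum_n\nu_n$. Cauchy–Schwarz then yields (G4).

Goodness does not depend on $\alpha$ or on the depth. The rest of this section is deterministic.

### D.2 The ladder distribution

**Lemma 9.** *Suppose that the sample is good, and that either $F\ge S_D$ or $A\le1/S_D$. Then $\Lambda_{\rm lad}(t)\le\ell^6$ for all $t$.*

*Proof.* Write $\Lambda=\Lambda_{\rm lad}$. Let $\tilde z$ consist of the first $M$ coordinates of $z$, and put $\omega=h(\tilde z)$ and $Y=\langle\mathbf 1,\omega\rangle$.

The $F$ signal coordinates of $z$ share a common value $z_F\in[\beta\Lambda,2\beta\Lambda]$. Put $V=Fh(z_F)$. By (3) and (5),

$$\beta\Lambda<1,\qquad V\ge2F\beta\Lambda.\tag{9}$$

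The margin of $v$ on rung $k$, and the vector of its margins on the sign examples, are

$$m_k=a_kY+\beta\Big(1+\frac k{K+1}\Big)V,\qquad\mathbf m=\Xi^\top\omega+2\beta V\mathbf 1.$$

By (2), $\tilde z=\theta\mathbf 1+\eta$, where

$$\rho_k(t)=\int_0^te^{-Am_k},\qquad\theta=\sum_{k=0}^Ka_k\pi_k\rho_k,\qquad\eta(t)=\frac1N\int_0^t\Xi\exp(-A\mathbf m).$$

The function $\theta$ is increasing, and $\theta\le\Lambda$. Let $t_k\in[0,\infty]$ be the time at which $\theta$ reaches $1-a_k$. Thus $0=t_0\le t_1\le\dots\le t_K$.

We claim that, at all times up to $t_K$,

$$\rho_K\le11\ell^2\qquad\text{and}\qquad\|\exp(-A\mathbf m)\|_*\le3e^{-Am_K}.\tag{10}$$

Both inequalities are strict at time $0$. Suppose that they hold on $[0,T]$ for some finite $T\le t_K$. Steps 1–4 show that they are then strict at $T$. By continuity, this proves the claim.

*Step 1: the coordinates stay together.* On $[0,T]$, (G3) and (10) give $\|\eta\|_*\le3B\rho_K/N$. By (8) and (10), this is at most $a_K/2$. By (G1) we have $\rho_K\le4\ell\Lambda$, so it is also at most $12\ell^4\Lambda/\sqrt N\le\Lambda$.

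Hence, for $1\le k\le K$ and at times up to $\min(T,t_k)$,

$$\|\tilde z\|_*\le\min\{2\Lambda,\ 1-a_k/2\}.$$

By (7), (5) and the monotonicity of $h(x)/x$, at those times

$$\|\omega\|_*\le2\Lambda\,\frac{h(1-a_k/2)}{1-a_k/2}\le32\Lambda a_k^{-q},\qquad|Y|\le32M\Lambda a_k^{-q}.\tag{11}$$

*Step 2: a bound valid under either hypothesis.* Put $W=64Ma_K^{1-q}$. Since $a_K\ge N^{-1/2}$ and $q-1=2/(D-2)$,

$$W\le64\ell^3N^{\frac{D-1}{D-2}}\le\ell^{-15}S_D\le\frac{\beta^2S_D}{K+1}.$$

Combining this with (9),

$$A\Big(\Lambda W-\frac{\beta V}{K+1}\Big)\le\frac{A\beta^2\Lambda\,(S_D-2F)}{K+1}\le\frac1{K+1}.\tag{12}$$

For the last inequality, the middle term is nonpositive if $F\ge S_D$. If instead $AS_D\le1$, we use $\beta^2\Lambda\le1$.

*Step 3: each rung collects little weight.* Let $1\le k\le K$. Up to time $\min(T,t_k)$, (11) gives

$$m_{k-1}-m_k=a_kY-\frac{\beta V}{K+1}\le\Lambda W-\frac{\beta V}{K+1}.$$

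By (12), $\dot\rho_k\le e^{1/(K+1)}\dot\rho_{k-1}$ on this interval.

For $0\le k\le K$, if $t_k<T$ then

$$a_k\pi_k\big(\rho_k(T)-\rho_k(t_k)\big)\le\theta(T)-\theta(t_k)\le a_k.$$

So $\rho_k$ grows by at most $1/\pi_k\le4(K+1)$ on $[t_k,T]$. Therefore

$$\rho_0(T)\le4(K+1),\qquad\rho_k(T)\le e^{1/(K+1)}\rho_{k-1}(T)+4(K+1)\quad(1\le k\le K).$$

Iterating gives

$$\rho_k(T)\le4e(K+1)^2<11\ell^2\qquad(0\le k\le K).\tag{13}$$

*Step 4: the sign examples are controlled by the last rung.* We have

$$\mathbf m=m_K\mathbf 1+\Xi^\top\omega+\Big(\frac{\beta V}{K+1}-a_KY\Big)\mathbf 1.$$

Since $B\le Ma_K$, (G3) and (11) with $k=K$ give $\|\Xi^\top\omega\|_*+a_KY\le\Lambda W$. By (7) and (12),

$$\|\exp(-A\mathbf m)\|_*\le e^{1/(K+1)}e^{-Am_K}<3e^{-Am_K}.$$

This proves the claim. By (10) and (13), up to time $t_K$,

$$\Lambda\le\sum_k\pi_k\rho_k+\frac{3N'}N\rho_K\le33\ell^2.$$

If $t_K=\infty$, we are done.

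*Step 5: little weight remains after $t_K$.* Suppose that $t_K<\infty$. Step 1 gives $1-\tilde z_i(t_K)\le\frac32a_K$ for every $i$.

The vector $c$ in (G2) has entries in $[\lambda,3\lambda]$. Its inner product with the first block of every ladder example is at least $M/2$. For sign examples this is (G2), and for rungs it follows from $a_K\lambda\ge1$. By (2) and (3), for all $t\ge t_K$,

$$\frac M2\big(\Lambda(t)-\Lambda(t_K)\big)\le\langle c,\tilde z(t)-\tilde z(t_K)\rangle\le\sum_ic_i\big(1-\tilde z_i(t_K)\big)\le\frac92\lambda Ma_K.$$

Thus $\Lambda(t)\le33\ell^2+9\lambda a_K\le33\ell^2+3564\,\ell^{11/2}\le\ell^6$. ∎

**Lemma 10.** *Under the hypotheses of Lemma 9, suppose that $\mathcal L_{\rm lad}(t)\le\frac14\exp(-A\ell^3F)$. Then $w(t)$ errs on a fresh sign example with probability at least $3/32$.*

*Proof.* We keep the notation of the previous proof. Lemma 9 gives $z_F\le2/\ell\le1/2$. The signal contribution to the margin of any sign example is therefore $2\beta V\le16\beta F\le F$.

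Let $\bar m$ be the average entry of $\mathbf m$. By Jensen's inequality and (G1), $\frac14e^{-A\bar m}\le\mathcal L_{\rm lad}$. Hence, using (G2),

$$\ell^3F\le\bar m=2\beta V+\frac{\langle g,\omega\rangle}{N'}\le F+\frac{4\lambda\sqrt M}N\|\omega\|_2=F+12\ell^2\|\omega\|_2.$$

It follows that $\|\omega\|_2\ge2F$. A fresh sign example has margin at most $\frac12\|\omega\|_2+\langle\xi,\omega\rangle$, and Lemma 7 applies. ∎

### D.3 The kernel distribution

**Lemma 11.** *Suppose that the sample is good, and put $\Gamma=J/(3N)$. Then*

$$\mathcal L_{\rm ker}(t)\le e^{-A\Gamma\Lambda_{\rm ker}(t)}\qquad\text{and}\qquad e^{A\Gamma\Lambda_{\rm ker}(t)}\le1+A\Gamma t.$$

*Whenever $\Lambda_{\rm ker}(t)\le1/(2\beta)$, the predictor $w(t)$ errs on a fresh draw from $P_{\rm ker}$ with probability at least $3/32$.*

*Proof.* Drop the subscripts. By (4) and (G4), $\dot{\mathcal L}\le-A\Gamma\mathcal L^2=-A\Gamma\mathcal L\dot\Lambda$. Since $\mathcal L(0)\le1$, the first inequality follows. It says that $e^{A\Gamma\Lambda}\dot\Lambda\le1$, and integrating gives the second.

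Suppose that $\beta\Lambda\le1/2$. By (5), the signal contribution to the margin is $\beta h(\beta\Lambda)\le16\beta^2\Lambda\le\Lambda$. By (5) and (G4), the $J$ noise coordinates of $v$ have Euclidean norm at least $2\sqrt{J/(6N)}\,\Lambda\ge2\Lambda$. Now apply Lemma 7. ∎

### D.4 Proof of Theorem 3

Take the mixture with $F=S_D$ and $J=3N\ell^3F$, so that $\Gamma=\ell^3F$. The number of coordinates it uses is

$$M+F+J+1\le4N\ell^3F\le8\ell^{22}N^{\frac{2D-3}{D-2}}\le d.$$

Placing weight $1/2$ on one signal coordinate of each part gives a 2-sparse target with margin $\beta/2$. Sign examples and kernel examples each have probability $1/3$.

Fix a good sample, a depth $D'\ge D$ and any $\alpha>0$, and put $A=\alpha^{D'}$. Since $S_{D'}\le S_D=F$, Lemmas 9 and 10 apply at depth $D'$. Let

$$t^*=4\ell^6e^{A\Gamma}.$$

*Late times.* Let $t\ge t^*$. Since $\mathcal L_{\rm lad}$ is decreasing,

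$$\mathcal L_{\rm lad}(t)\le\frac{\Lambda_{\rm lad}(t)}t\le\frac14e^{-A\ell^3F}.$$

Lemma 10 gives $\mathrm{err}(w(t))\ge\frac13\cdot\frac3{32}=\frac1{32}$.

*Early times.* Let $t\le t^*$. By Lemma 11,

$$e^{A\Gamma\Lambda_{\rm ker}(t)}\le1+4\ell^6A\Gamma e^{A\Gamma}\le e^{A\Gamma}(1+4\ell^6A\Gamma)\le e^{A\Gamma(1+4\ell^6)}.$$

So $\Lambda_{\rm ker}(t)\le1+4\ell^6\le1/(2\beta)$. The last part of Lemma 11 gives $\mathrm{err}(w(t))\ge1/32$. ∎

### D.5 Proof of Theorem 5

The hypothesis implies $d\ge\ell^{25}N$. It also implies that at least one of the following two cases holds. In each, we fix a good sample from the stated distribution and use $\epsilon=e^{-As}$.

*Case 1: $d/s\ge\ell^{24}N$.* Use $P_{\rm ker}(d-1)$. At the stopping time, Lemma 11 gives

$$\Lambda_{\rm ker}\le\frac s\Gamma=\frac{3Ns}{d-1}\le1.$$

The error is therefore at least $3/32$.

*Case 2: $\min(s,d+1/A)^\kappa\ge\ell^{24}N$.* Since $\kappa\le1$,

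$$\min(s,\ d+1/A)\ge\ell^{24}N^{1/\kappa}\ge\ell^4S_D.$$

If $d\ge2S_D$, put $F=S_D$. Otherwise $1/A\ge S_D$, and we put $F=1$. In both situations $M+F\le d$, and Lemma 9 applies to $P_{\rm lad}(F)$.

Since $\epsilon\le1/16$,

$$\epsilon\le\tfrac14\sqrt\epsilon=\tfrac14e^{-As/2}\le\tfrac14e^{-A\ell^3F}.$$

By Lemma 10, the error is at least $3/64$ at the stopping time and at all later times. ∎

## E Proofs of the Upper Bounds

Let $s(t)=A^{-1}\log(1/\mathcal L(t))$, which increases from $0$ to $\infty$. We use the usual dual energy of mirror flow,

$$E=\sum_iH(z_i),\qquad H(x)=\int_0^xh\ \ge\ x^2.$$

The numbers $p_n=e^{-A\langle v,x_n\rangle}/(N\mathcal L)$ form a probability vector, and $\langle v,x_n\rangle=s-A^{-1}\log(Np_n)$. By (2), $\dot E=\mathcal L\sum_np_n\langle v,x_n\rangle$. Since $0\le\sum_np_n\log(Np_n)\le\log N$,

$$\mathcal L\Big(s-\frac{\log N}A\Big)\le\dot E\le\mathcal Ls.\tag{14}$$

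Also $\gamma\Lambda\le\langle z,w^*\rangle\le\|z\|_\infty$. Integrating the upper bound in (14) gives, for every $D\ge2$,

$$E\le s\Lambda\le s\|z\|_\infty/\gamma.\tag{15}$$

Finally, at loss $\epsilon$, every example with $\langle v/s,x_n\rangle\le1/2$ has loss at least $\sqrt\epsilon$. Hence

$$\frac{\#\{n:\langle v/s,x_n\rangle\le\frac12\}}N\le\sqrt\epsilon.\tag{16}$$

### E.1 Proof of Theorem 4

**Lemma 12.** *Let $D\ge3$, $s_0=d+2A^{-1}\log N$ and $\bar s=\min(s,s_0)$. At every positive time, $v/s=a+b$ with*

$$\|a\|_1\le16\sqrt{\frac d{\gamma s}},\qquad\sum_i|b_i|^{2/D}\le\frac{10}\gamma\,\bar s^{\,1-2/D}.$$

*Proof.* By (3) and (15), $E\le s/\gamma$. Put

$$U_i=(1-z_i)^{1-q}+(1+z_i)^{1-q}=2+(q-1)H(z_i),\qquad U=\sum_iU_i.$$

Since $2q/D=q-1$, (5) gives $|v_i|^{2/D}\le U_i$.

*The case $s\le s_0$.* Let $a$ consist of the entries of $v/s$ with $|z_i|\le1/2$, and let $b$ consist of the others. By (5), $\|a\|_1\le16\sqrt{dE}/s$. On the other entries $H(z_i)\ge1/4$, so $U_i\le10H(z_i)$. Both bounds now follow from $E\le s/\gamma$.

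*The case $s>s_0$.* We use the margin monotonicity argument of Lyu and Li [2020]. Let $\sigma=s-A^{-1}\log N$, which is at least $s_0/2$ once $s\ge s_0$.

Cauchy–Schwarz gives $h(z_i)^2\le h'(z_i)U_i/q$. By (4), $\sum_ih'(z_i)\dot z_i^2=\mathcal L\dot\sigma$. A second use of Cauchy–Schwarz yields

$$\dot E^2=\Big(\sum_ih(z_i)\dot z_i\Big)^2\le\frac{\mathcal L\dot\sigma U}q.$$

By (14), $\dot E\ge\mathcal L\sigma>0$. Therefore

$$\frac{\dot U}U=\frac{(q-1)\dot E}U\le\frac{q-1}q\cdot\frac{\dot\sigma}\sigma=\frac2D\cdot\frac{\dot\sigma}\sigma.$$

When $s=s_0$ we have $U\le2d+2s_0/\gamma\le4s_0/\gamma$. Afterwards, $U\le(4s_0/\gamma)(2s/s_0)^{2/D}$. So we may take $a=0$ and $b=v/s$. ∎

*Proof of Theorem 4.* Let $Z=10\bar s^{\,1-2/D}/\gamma$ and $k=\lceil\bar s^{\,\kappa}\rceil$. Remove the $\min(k,d)$ largest entries of $b$ in absolute value. Each remaining entry has absolute value at most $(Z/k)^{D/2}$. The remainder therefore has $\ell_1$ norm at most

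$$Z(Z/k)^{D/2-1}=(10/\gamma)^{D/2}(\bar s/k)^{D/2-1}\le(10/\gamma)^{D/2}\sqrt k,$$

where the last step uses $k^{D-1}\ge\bar s^{\,D-2}$.

Thus $v/s=a'+b'$ with $\|b'\|_0\le k$ and

$$1+\|a'\|_1^2+\|b'\|_0\le C_D\gamma^{-D}\Big(1+\frac ds+\bar s^{\,\kappa}\Big)\le C_D\gamma^{-D}\log N\Big(\frac ds+\min(s,d+1/A)^\kappa\Big).$$

Here we used that the last bracket is at least $1$. The trivial decomposition $a'=0$, $b'=v/s$ bounds the same quantity by $1+d$.

Apply Lemma 8 with the better of the two decompositions, and use (16). The event in Lemma 8 does not depend on $\alpha$ or $\epsilon$. ∎

### E.2 Proof of Proposition 2

In each part we bound an $\ell_1$ norm and apply Lemma 8 with $b=0$. In the first two parts the empirical term vanishes, since all training margins are at least one.

*Part 1.* Let $\psi(x)=\int_0^xh^{-1}$. Since $|h^{-1}|<1$, we have $\psi(x)\le|x|$. Comparing with the feasible point $w^*/\gamma$, the optimum $\hat w$ satisfies $Q:=Q^D_\mu(\hat w)\le1/(\gamma\mu)$.

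By (5), $h^{-1}(x)\ge\min(x/16,1/2)$ for $x\ge0$. So $\psi(x)\ge x^2/32$ for $|x|\le8$, and $\psi(x)\ge|x|/4$ otherwise. Hence

$$\|\hat w\|_1\le\mu\big(4Q+\sqrt{32dQ}\big)\le\frac4\gamma+\sqrt{\frac{32\mu d}\gamma}.$$

*Part 2, for $\ell_1$.* The optimum has norm at most $\|w^*/\gamma\|_1=1/\gamma$.

*Part 2, for $\ell_{2/D}$.* The optimum satisfies

$$\|\hat w\|_1\le\|\hat w\|_{2/D}\le\|w^*\|_{2/D}/\gamma.$$

So the bound for this predictor must be read with the additional factor $\|w^*\|_{2/D}$, which is at most $j^{D/2-1}$ for a $j$-sparse target. We use it only for the targets of Theorems 3 and 5, where the factor is at most $2^{D/2-1}$. We make no claim without this factor for dense targets.

*Part 3.* For $D=2$ we have $H(x)=2\cosh x-2$. Thus $\|z\|_\infty\le\log(2+E)$ and $\|v\|_1\le2d+E$. At $s=d$, (15) gives $E\le(d/\gamma)\log(2+E)$, and hence $E\le C(d/\gamma)\log(2d/\gamma)$. Therefore $\|v/s\|_1\le C\gamma^{-1}\log(2d/\gamma)$, and (16) bounds the empirical term. ∎
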